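# Possible Ancestors as Conditioning Sets for Ancestral Instruments: A Counterexample and Short Proofs of Corrected Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional instrumental variables (IVs) permit causal effect estimation under latent confounding, provided that a correct conditioning set is used. The main theorem of Cheng et al. [2022a] states that the possible ancestors of the IV and the outcome in the learned partial ancestral graph (PAG) always supply such a set. We show that this theorem is false, so it cannot be proved at full strength. A counterexample has five observed variables, and no other choice of set from the PAG succeeds in general. We then prove two corrected theorems. The first keeps all the original hypotheses, but uses the PAG of the causal graph with the treatment edge deleted. The second keeps the learned PAG: when the IV is a cause of the treatment, the proposed set is valid whenever the PAG determines any valid set. Both rest on a short maximality argument that needs only the moralization criterion and the basic properties of ancestral graphs.

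## 1 Introduction

Estimating the effect of a treatment $W$ on an outcome $Y$ from observational data is difficult when the two share a latent cause. A conditional IV $S$ addresses this difficulty if it is used with a suitable conditioning set [Brito and Pearl, 2002; Pearl, 2009]. For an ancestral IV, such a set can be found efficiently in a known causal graph [van der Zander et al., 2015].

However, conditional independences determine only an equivalence class of graphs, represented by a PAG. Theorem 1 of Cheng et al. [2022a] asserts that this is enough: one may condition on the covariates that are possible ancestors of $S$ or $Y$. The assertion fails. A covariate can be an ancestor of $Y$ through $W$ and also a collider between $S$ and $Y$.

This paper therefore gives a disproof, followed by short proofs of corrected statements. The contributions are the following.

- We construct two graphs that satisfy the original hypotheses and have the same PAG, but share no valid conditioning set (Proposition 1).
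- We prove the conclusion under the original hypotheses when the edge $W\to Y$ is deleted before the PAG is formed (Theorem 1).
- For an IV that is a cause of $W$, we prove the original conclusion under the weakest possible additional assumption on the learned PAG (Theorem 2). We also give a condition that can be checked in the PAG, and show that Theorem 2 does not extend to all spouses of $W$.

## 2 Background

### 2.1 Graphical Notation and Definitions

We represent a directed acyclic graph (DAG) with latent variables by its latent projection. This has an edge $V\to V'$ for a directed path with latent inner nodes, and an edge $V\leftrightarrow V'$ for a collider-free path with latent inner nodes and arrowheads at both ends. Both edges may be present. Projection preserves ancestry among observed nodes and turns d-separation into m-separation, written $\perp$ [Richardson et al., 2023]. Conversely, replacing each $\leftrightarrow$ by a new latent common parent gives a DAG. A *graph* below is such an acyclic directed mixed graph, and $\ast\!\!\to$ stands for $\to$ or $\leftrightarrow$.

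Every node is its own ancestor. A set $\mathbf B$ is *ancestral* if $An(\mathbf B)=\mathbf B$. A path is *open* given $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and its colliders are in $An(\mathbf Z)$. Separation means that no path is open.

A *collider path in* $\mathbf B$ is a path whose nodes lie in $\mathbf B$ and whose inner nodes are all colliders. A single edge qualifies. A collider walk between distinct nodes becomes a collider path when its loops are removed.

We use the moralization criterion [Lauritzen et al., 1990] in its form for mixed graphs [Richardson, 2003]. For disjoint sets $\mathbf I,\mathbf J,\mathbf Z$, join two nodes of $An(\mathbf I\cup\mathbf J\cup\mathbf Z)$ whenever a collider path in that set connects them. Then $\mathbf I\perp\mathbf J\mid\mathbf Z$ if and only if $\mathbf Z$ meets every path from $\mathbf I$ to $\mathbf J$ in this undirected graph. Three consequences follow.

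- **(M1)** If an ancestral set $\mathbf B$ is partitioned into $\mathbf I,\mathbf J,\mathbf Z$, then $\mathbf I\perp\mathbf J\mid\mathbf Z$ if and only if no collider path in $\mathbf B$ joins $\mathbf I$ to $\mathbf J$.
- **(M2)** If $\mathbf I\perp\mathbf J\mid\mathbf Z$, then $An(\mathbf I\cup\mathbf J\cup\mathbf Z)\setminus\mathbf Z$ can be partitioned into $\mathbf I'\supseteq\mathbf I$ and $\mathbf J'\supseteq\mathbf J$ with $\mathbf I'\perp\mathbf J'\mid\mathbf Z$.
- **(M3)** Some set separates $V$ and $V'$ if and only if no collider path in $An(\{V,V'\})$ joins them. In that case $An(\{V,V'\})\setminus\{V,V'\}$ separates them.

Here (M1) is a special case of the criterion. For (M2), take $\mathbf I'$ to be the nodes reachable from $\mathbf I$ in the undirected graph without meeting $\mathbf Z$. Together they give (M3).

Graphs are *equivalent* if they have the same separations. Every graph has an equivalent maximal ancestral graph (MAG) with the same ancestry [Richardson and Spirtes, 2002]. The MAG joins the pairs that no set separates, by a directed edge from ancestor to descendant where one is an ancestor of the other, and by $\leftrightarrow$ otherwise. As in Cheng et al. [2022a], there is no selection bias.

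**Definition 1 (PAG and possible ancestors).** The PAG $\mathcal P$ of a graph has the adjacencies of its MAG. It shows an arrowhead or tail exactly where all equivalent MAGs have that mark, and a circle elsewhere. A node $V$ is in $PossAn_{\mathcal P}(\mathbf T)$ if $V\in\mathbf T$ or some path from $V$ to $\mathbf T$ in $\mathcal P$ has no arrowhead pointing back towards $V$.

### 2.2 Instrumental Variables

Let $\mathcal G$ be a graph on $\mathbf X\cup\{W,Y\}$, and let $\mathcal G_{\underline W}$ be $\mathcal G$ without the edge $W\to Y$.

**Definition 2 (Conditional and ancestral IV).** A set $\mathbf Z\subseteq\mathbf X\setminus\{S\}$ of non-descendants of $Y$ *instrumentalizes* $S\in\mathbf X$ if

1. $S\not\perp W\mid\mathbf Z$ in $\mathcal G$, and
2. $S\perp Y\mid\mathbf Z$ in $\mathcal G_{\underline W}$.

We then call $\mathbf Z$ *valid*. If some valid set lies in $An(\{S,Y\})$, then $S$ is an *ancestral IV*.

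## 3 Finding a Conditioning Set among the Possible Ancestors

### 3.1 Problem Setting

We call $\mathcal G$ *admissible* if:

- it contains $W\to Y$, $W\leftrightarrow Y$ and an edge $S\ast\!\!\to W$, so that $S$ is a cause or spouse of $W$;
- no node of $\mathbf X$ is a descendant of $W$ or $Y$;
- some subset of $\mathbf X\setminus\{S\}$ separates $S$ and $Y$ in $\mathcal G_{\underline W}$.

By (M3), the last condition makes $S$ an ancestral IV. These are thus the hypotheses of Cheng et al. [2022a], after projection. Deleting $W\to Y$ commutes with projection here, since a directed path from $W$ to $Y$ through latent nodes would prevent $S$ from being an IV. Cheng et al. also assume that a non-empty valid set exists. We do not need this, and every graph we construct satisfies it.

The edge $S\ast\!\!\to W$ is open given any $\mathbf Z$, so validity reduces to clause 2. Cheng et al. add a side condition on colliders between $S$ and $W$, intended to exclude dependence created only by conditioning. The same edge serves that purpose. A ban on all such colliders is not achievable: if $S\leftrightarrow C\leftrightarrow W$ and $C\to Y$, clause 2 forces $C\in\mathbf Z$. Our counterexample violates clause 2, so it does not depend on how the side condition is read.

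Let $\mathcal P$ be the PAG of $\mathcal G$, assumed to be learned without error, and put
$$\mathbf Z^*=PossAn_{\mathcal P}(\{S,Y\})\setminus\{S,W,Y\}.$$
Theorem 1 of Cheng et al. [2022a] claims that $\mathbf Z^*$ is valid in every admissible graph. The proofs for this section are in the Appendix.

### 3.2 A Counterexample

Take $\mathbf X=\{S,C,D\}$ and the following edges, with either choice of the first one:
$$S\ast\!\!\to W,\qquad W\to Y,\qquad W\leftrightarrow Y,\qquad S\leftarrow D\to Y,\qquad S\leftrightarrow C\to W.$$
Obtain $\mathcal G^1$ by adding $C\leftrightarrow Y$, and $\mathcal G^2$ by adding $C\to Y$ instead.

**Proposition 1.** *The graphs $\mathcal G^1$ and $\mathcal G^2$ are admissible and have the same MAG. The set $\mathbf Z^*=\{C,D\}$ is not valid in $\mathcal G^1$, and no set is valid in both graphs.*

The failure can be seen without computing a PAG. In $\mathcal G^1$, the set $\{D\}$ makes $S$ an ancestral IV. The path $C\to W\to Y$ puts $C$ in $\mathbf Z^*$, and conditioning on $C$ opens $S\leftrightarrow C\leftrightarrow Y$.

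The example also locates an error in the published argument. Its Lemma 2 edits the MAG by deleting the edge between $S$ and $Y$ and making $W\to Y$ bidirected. It then transfers separations from the edited MAG to $\mathcal G_{\underline W}$. But the MAG of $\mathcal G^1$ records $C\leftrightarrow Y$ as $C\to Y$, and the edits do not restore the arrowhead at $C$. The same edits to the PAG, used in the AIViP algorithm of that paper, also leave $C$ a possible ancestor of $Y$.

### 3.3 The Separation Property of Possible Ancestors

In this subsection $\mathcal G$ is any graph, and $PossAn$ refers to its PAG.

**Lemma 1.** *$PossAn(\mathbf T)$ is the smallest superset of $\mathbf T$ that is ancestral in every graph equivalent to $\mathcal G$.*

A separation holds in all equivalent graphs, so (M2) can enlarge it in whichever of them we choose. A separation that cannot be enlarged therefore covers the possible ancestors.

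**Lemma 2.** *If $\mathbf I\perp\mathbf J\mid\mathbf Z$, then $PossAn(\mathbf I\cup\mathbf J\cup\mathbf Z)\setminus\mathbf Z$ can be partitioned into $\mathbf I'\supseteq\mathbf I$ and $\mathbf J'\supseteq\mathbf J$ with $\mathbf I'\perp\mathbf J'\mid\mathbf Z$.*

**Corollary 1.** *If some set separates $V$ and $V'$, then $\mathcal G$ has no collider path between them in $PossAn(\{V,V'\})$.*

### 3.4 Determining a Conditioning Set Using the PAG of $\mathcal G_{\underline W}$

Applying Corollary 1 to $\mathcal G_{\underline W}$ gives the first correction, for causes and spouses alike.

**Theorem 1.** *Let $\mathcal G$ be admissible and let $\mathcal Q$ be the PAG of $\mathcal G_{\underline W}$. Then $PossAn_{\mathcal Q}(\{S,Y\})\setminus\{S,W,Y\}$ instrumentalizes $S$ in $\mathcal G$.*

The only change from the published statement is that $\mathcal Q$ replaces $\mathcal P$. This has a real cost: by Proposition 1, $\mathcal Q$ cannot in general be recovered from $\mathcal P$.

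### 3.5 Determining a Conditioning Set Using the Learned PAG

Let $\mathcal G$ be admissible and put $\mathbf A=PossAn_{\mathcal P}(Y)$. Suppose that $S\in\mathbf A$, as is always the case when $S$ is a cause of $W$. Then $\mathbf Z^*=\mathbf A\setminus\{S,W,Y\}$.

Call $V\ne Y$ *linked* if $\mathcal G$ has a collider path from $V$ to $Y$ whose inner nodes lie in $\mathbf A$. Form $\mathcal G'$ from $\mathcal G$ by replacing all edges at $Y$ with:

- $V\to Y$ for each linked $V\in\mathbf A\setminus\{S\}$;
- $V\leftrightarrow Y$ for each linked $V\notin\mathbf A$;
- $W\leftrightarrow Y$.

For example, with $S\to W$ this turns $\mathcal G^1$ into $\mathcal G^2$.

**Lemma 3.** *The graph $\mathcal G'$ is admissible and equivalent to $\mathcal G$.*

**Theorem 2.** *Let $\mathcal P$ be the PAG of an admissible graph, with $S\in PossAn_{\mathcal P}(Y)$. If some set is valid in every admissible graph with PAG $\mathcal P$, then $\mathbf Z^*$ is valid in every such graph.*

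The existence assumption is also necessary for the conclusion. Hence, for a cause of $W$, no rule based on $\mathcal P$ can guarantee validity in a case where $\mathbf Z^*$ cannot. The following sufficient condition can be read from $\mathcal P$.

**Corollary 2.** *Let $\mathcal G$ be admissible, with $S\in PossAn_{\mathcal P}(Y)$. Suppose that, in $\mathcal P$, every $C\in\mathbf Z^*$ adjacent to both $S$ and $Y$ receives an arrowhead from some node $V\ne Y$ that is not adjacent to $Y$. Then $\mathbf Z^*$ is valid in $\mathcal G$.*

The assumption $S\in PossAn_{\mathcal P}(Y)$ cannot be removed from Theorem 2.

**Proposition 2.** *The graph with edges*
$$F\to D\to S,\qquad C\to W\to Y,\qquad S\leftrightarrow C\leftrightarrow D\leftrightarrow Y,\qquad S\leftrightarrow W\leftrightarrow Y$$
*is admissible, and $\mathbf Z^*$ is not valid in it. Yet $\{D\}$ is valid in every equivalent admissible graph.*

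## 4 A Numerical Example

The failure in Proposition 1 causes bias even with unlimited data. Let $D,U,U_1,U_2$ and the errors below be independent standard normal variables. The following model has the graph $\mathcal G^1$:
$$\begin{aligned}S&=D+U_1+\epsilon_S, & C&=U_1+U_2+\epsilon_C,\\ W&=S+C+U+\epsilon_W, & Y&=\beta W+D+U+U_2+\epsilon_Y.\end{aligned}$$
Two-stage least squares converges to $\operatorname{Cov}(R,Y)/\operatorname{Cov}(R,W)$, where $R$ is the residual of $S$ regressed on $\mathbf Z$.

| $\mathbf Z$ | $R$ | $\operatorname{Cov}(R,W)$ | $\operatorname{Cov}(R,Y-\beta W)$ | Limit |
|---|---|---|---|---|
| $\{D\}$ | $S-D$ | $3$ | $0$ | $\beta$ |
| $\mathbf Z^*=\{C,D\}$ | $S-D-C/3$ | $5/3$ | $-1/3$ | $\beta-1/5$ |

The bias persists under small changes of the parameters, and almost all parameters give a faithful distribution [Spirtes et al., 2000]. Assuming faithfulness therefore does not remove it.

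## 5 Related Work

For a known graph, van der Zander et al. [2015] introduced ancestral IVs. Henckel et al. [2022] characterized valid conditional instrumental sets in linear models, and Wienöbst et al. [2025] gave a complete algorithm for finding one. The use of ancestors as a canonical separator appears in Tian et al. [1998] and van der Zander et al. [2019]. The bias in our counterexample is the familiar M-bias [Greenland, 2003].

For a PAG, Perković et al. [2018, Corollary 15] showed that a set built from possible ancestors is an adjustment set whenever any set is. Theorem 2 is modelled on that statement. Corollary 1 is a separation fact of the same kind, and we claim no novelty for its statement. Our proof of it uses no visible edges, discriminating paths or orientation rules. The construction in Lemma 3 is related to the tail augmentation of Zhang [2008b]. The extra node in Corollary 2 plays the role it has in visibility [Zhang, 2008a] and in the covariate selection rules of Entner et al. [2013].

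The closest work is Cheng et al. [2022a], to which the problem setting and the set $\mathbf Z^*$ are due. Its theorem is restated in Cheng et al. [2022b] and used there to prove Theorem 2, so that proof is also affected. We know of no earlier counterexample or correction.

## 6 Conclusion

Knowing that a variable is an ancestral IV does not allow its conditioning set to be determined from a PAG. The possible ancestors are always valid in the PAG of $\mathcal G_{\underline W}$. In the learned PAG they are as reliable as any choice can be, provided that $S$ is a possible ancestor of $Y$. For the remaining spouses of $W$ a different set is sometimes needed, and we leave its construction open.

## References

- C. Brito and J. Pearl (2002). Generalized instrumental variables. *UAI*, 85–93.
- D. Cheng, J. Li, L. Liu, J. Zhang, T. D. Le and J. Liu (2022a). Ancestral instrument method for causal inference without complete knowledge. *IJCAI*, 4843–4849. arXiv:2201.03810.
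- D. Cheng, J. Li, L. Liu, K. Yu, T. D. Le and J. Liu (2022b). Discovering ancestral instrumental variables for causal inference from observational data. arXiv:2206.01931.
- D. Entner, P. Hoyer and P. Spirtes (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- S. Greenland (2003). Quantifying biases in causal models: classical confounding vs collider-stratification bias. *Epidemiology* 14.
- L. Henckel, M. Buttenschön and M. H. Maathuis (2022). Graphical tools for selecting conditional instrumental sets. arXiv:2208.03697.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20.
- J. Pearl (2009). *Causality*, 2nd edition. Cambridge University Press.
- E. Perković, J. Textor, M. Kalisch and M. H. Maathuis (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR* 18.
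- T. Richardson (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30.
- T. Richardson, R. Evans, J. Robins and I. Shpitser (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51.
- T. Richardson and P. Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics* 30, 962–1030.
- P. Spirtes, C. Glymour and R. Scheines (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.
- J. Tian, A. Paz and J. Pearl (1998). Finding minimal d-separators. Technical report, UCLA.
- B. van der Zander, J. Textor and M. Liśkiewicz (2015). Efficiently finding conditional instruments for causal inference. *IJCAI*.
- B. van der Zander, M. Liśkiewicz and J. Textor (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270.
- M. Wienöbst, S. Weichwald and L. Henckel (2025). Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758.
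- J. Zhang (2008a). Causal reasoning with ancestral graphs. *JMLR* 9.
- J. Zhang (2008b). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.

## Appendix: Proofs

### A.1 A Counterexample

**Proof of Proposition 1.** In $\mathcal G^1_{\underline W}$ the set $\{S,Y,D\}$ is ancestral, and its only path from $S$ to $Y$ is $S\leftarrow D\to Y$. In $\mathcal G^2_{\underline W}$ the set $\{S,Y,C,D\}$ is ancestral, and its only further path from $S$ to $Y$ is $S\leftrightarrow C\to Y$. By (M1), $\{D\}$ is valid in $\mathcal G^1$ and $\{C,D\}$ is valid in $\mathcal G^2$. So both graphs are admissible.

The graphs have the same ancestry and agree away from the childless node $Y$. In both, every other node is joined to $Y$ by an edge or by the collider path $S\ast\!\!\to W\leftrightarrow Y$, and $W\in An(Y)$. By (M3) they have the same inseparable pairs, and hence the same MAG.

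Since $C,D\in An(Y)$, we have $\mathbf Z^*=\{C,D\}$. Any set containing $C$ opens $S\leftrightarrow C\leftrightarrow Y$ in $\mathcal G^1_{\underline W}$. Any set omitting $C$ leaves $S\leftrightarrow C\to Y$ open in $\mathcal G^2_{\underline W}$. ∎

### A.2 The Separation Property of Possible Ancestors

**Proof of Lemma 1.** A PAG edge between $V$ and $V'$ lacks an arrowhead at $V$ exactly when some equivalent MAG contains $V\to V'$. So $PossAn(\mathbf T)$ is the smallest superset of $\mathbf T$ closed under taking parents in all equivalent MAGs. Every equivalent graph has the same ancestral sets as its MAG. ∎

**Proof of Lemma 2.** Put $\mathbf B=PossAn(\mathbf I\cup\mathbf J\cup\mathbf Z)$. Choose $\mathbf I'\supseteq\mathbf I$ and $\mathbf J'\supseteq\mathbf J$ in $\mathbf B$ such that $\mathbf I'\perp\mathbf J'\mid\mathbf Z$ and $\mathbf B'=\mathbf I'\cup\mathbf J'\cup\mathbf Z$ is as large as possible. In any equivalent graph, (M2) extends this separation to $An(\mathbf B')$, which lies in $\mathbf B$ by Lemma 1. By maximality, $\mathbf B'$ is ancestral in every equivalent graph. Lemma 1 now gives $\mathbf B'=\mathbf B$. ∎

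**Proof of Corollary 1.** By (M3), the set $\mathbf Z=An(\{V,V'\})\setminus\{V,V'\}$ separates $V$ and $V'$. Lemma 2 extends this separation to the ancestral set $PossAn(\{V,V'\}\cup\mathbf Z)=PossAn(\{V,V'\})$. Apply (M1). ∎

### A.3 Using the PAG of $\mathcal G_{\underline W}$

**Proof of Theorem 1.** Work in $\mathcal G_{\underline W}$, where some set separates $S$ and $Y$. The set $\mathbf B=PossAn_{\mathcal Q}(\{S,Y\})$ is ancestral, and by Corollary 1 it contains no collider path from $S$ to $Y$. The path $S\ast\!\!\to W\leftrightarrow Y$ therefore forces $W\notin\mathbf B$. By (M1), $S\perp Y\mid\mathbf B\setminus\{S,W,Y\}$. ∎

### A.4 Using the Learned PAG

**Proof of Lemma 3.** The two graphs agree away from $Y$, which has no children in either. Every parent of $Y$ in $\mathcal G$ is linked, lies in $\mathbf A$, and differs from $S$ by admissibility. It therefore remains a parent in $\mathcal G'$, and this includes $W$. Consequently, ancestral sets of $\mathcal G'$ are ancestral in $\mathcal G$. The converse holds for sets containing $\mathbf A$, because all new parents lie in $\mathbf A$.

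*Admissibility.* Only the existence of a separating set needs proof. In $\mathcal G'_{\underline W}$ the set $\mathbf A\setminus\{W\}$ is ancestral. Within it, every edge at $Y$ has the form $V\to Y$ with $V\neq S$. So it contains no collider path from $S$ to $Y$, and $\mathbf Z^*$ separates them by (M1).

*Collider paths.* Let $W,Y\in\mathbf B$. We claim that nodes joined by a collider path in $\mathbf B$ in $\mathcal G$ are also so joined in $\mathcal G'$, and that the converse holds if $\mathbf B\supseteq\mathbf A$.

Paths avoiding $Y$ are common to both graphs. A collider path through $Y$ splits into two collider paths ending at $Y$, and two such paths concatenate to a collider walk. It thus suffices to treat a collider path $\pi$ from a node $V$ to $Y$.

Suppose that $\pi$ is in $\mathcal G$.

- If $\pi$ lies in $\mathbf A$, then $V$ is linked. Replace $\pi$ by $V\to Y$, or by $S\ast\!\!\to W\leftrightarrow Y$ if $V=S$.
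- Otherwise, the last node $C$ of $\pi$ outside $\mathbf A$ is linked. Replace the segment from $C$ to $Y$ by $C\leftrightarrow Y$.

Suppose that $\pi$ is in $\mathcal G'$ and $\mathbf B\supseteq\mathbf A$.

- If its last edge is $W\leftrightarrow Y$, then $\pi$ is already in $\mathcal G$.
- If its last edge is directed, then $\pi$ is the single edge $V\to Y$. Use the path that makes $V$ linked.
- Otherwise, its last edge is $C\leftrightarrow Y$ for a linked $C\notin\mathbf A$. The path that makes $C$ linked has an arrowhead at $C$, because $\mathbf A$ is ancestral. Substituting it for the last edge gives a collider walk in $\mathbf B$.

*Equivalence.* Consider a statement $\mathbf I\perp\mathbf J\mid\mathbf Z$ and put $\mathbf T=\mathbf I\cup\mathbf J\cup\mathbf Z$. If $Y\notin\mathbf T$, the graphs have the same set $An(\mathbf T)$ and the same edges on it, so they agree on the statement. Now let $Y\in\mathbf T$.

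If the statement holds in $\mathcal G'$, extend it by (M2) to $\mathbf B=An_{\mathcal G'}(\mathbf T)$, which contains $W$ and $Y$. If it holds in $\mathcal G$, extend it by Lemma 2 to $\mathbf B=PossAn_{\mathcal P}(\mathbf T)$, which contains $\mathbf A$. In each case $\mathbf B$ is ancestral in both graphs. The claim and (M1) transfer the extended separation, and hence the original one, to the other graph. ∎

**Proof of Theorem 2.** Suppose that $\mathbf Z^*$ is not valid in an admissible graph $\mathcal G$ with PAG $\mathcal P$. The set $\mathbf A\setminus\{W\}$ is ancestral in $\mathcal G_{\underline W}$, so (M1) gives a collider path
$$S\ast\!\!\to C_1\leftrightarrow\cdots\leftrightarrow C_k\leftrightarrow Y,\qquad C_1,\dots,C_k\in\mathbf Z^*.\tag{1}$$
Here $k\ge1$ by admissibility, and the last edge is bidirected because $Y$ has no children. Each $C_i$ is linked, so $\mathcal G'$ contains $C_i\to Y$.

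Let $\mathbf Z\subseteq\mathbf X\setminus\{S\}$. If $\mathbf Z$ contains every $C_i$, then (1) is open in $\mathcal G_{\underline W}$. Otherwise, for the first $C_i\notin\mathbf Z$, the path $S\ast\!\!\to C_1\leftrightarrow\cdots\leftrightarrow C_i\to Y$ is open in $\mathcal G'_{\underline W}$. So no set is valid in both $\mathcal G$ and $\mathcal G'$. By Lemma 3, this contradicts the assumption. ∎

**Proof of Corollary 2.** If $\mathbf Z^*$ is not valid, take the path (1). In $\mathcal P$, the node $C_1$ is adjacent to $S$, and by Corollary 1 it is adjacent to $Y$. Let $V$ be the node that the assumption supplies for $C_1$.

By (M3), $\mathcal G$ has a collider path from $V$ to $C_1$ in $An(\{V,C_1\})$. The arrowhead in $\mathcal P$ implies $C_1\notin An(V)$. So $C_1$ has no child in $An(\{V,C_1\})$, and this path has an arrowhead at $C_1$. Continuing along (1) gives a collider walk from $V$ to $Y$ in $PossAn_{\mathcal P}(\{V,Y\})$. Since $V$ and $Y$ are non-adjacent in $\mathcal P$, this contradicts Corollary 1. ∎

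**Proof of Proposition 2.** After $W\to Y$ is deleted, $An(\{S,Y\})=\{F,D,S,Y\}$ contains no collider path from $S$ to $Y$. So the graph is admissible by (M3). The set $\mathbf Z^*$ contains $C\in An(Y)$ and $D\in An(S)$, so it opens $S\leftrightarrow C\leftrightarrow D\leftrightarrow Y$.

Let $\mathcal K$ be an equivalent admissible graph. It shares the following statements with the given graph:
$$F\perp\{C,W,Y\},\qquad F\perp S\mid D,\qquad D\perp W\mid C,$$
$$C\not\perp D,\qquad F\not\perp S,\qquad F\not\perp S\mid\{C,D\},\qquad F\not\perp Y\mid\{C,D,W\}.$$

In $\mathcal K$, the only possible neighbour of $F$ is $D$. There is no edge $D\to F$, since $C\not\perp D$ and $C\perp F$. A collider-free path from $F$ to $S$ must therefore have the form $F\ast\!\!\to D\to\cdots\to S$, so $D\in An(S)$. Acyclicity and $F\perp\{C,W,Y\}$ then show that $S$ has no children.

Both $\mathbf X=\{F,D,C,S\}$ and $\{F,D,C,W,Y\}$ are thus ancestral in $\mathcal K$. Apply (M1) to each.

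- The first contains a collider path from $F$ to $S$. Since $F\perp S\mid D$, its nodes are $F,D,C,S$ in that order. Hence $\mathcal K$ contains $S\ast\!\!\to C\leftrightarrow D$.
- The second contains a collider path from $F$ to $Y$. It avoids $W$, because otherwise its segment from $D$ to $W$ would be open given $C$. Hence $\mathcal K$ contains $D\leftrightarrow Y$ or $C\leftrightarrow Y$.

So $\mathcal K_{\underline W}$ has a collider path from $S$ to $Y$ whose inner nodes lie in $\{C,D\}$. Let $\mathbf B$ be $An(\{S,Y\})$ in $\mathcal K_{\underline W}$. By admissibility and (M3), $\mathbf B$ contains no collider path from $S$ to $Y$. It contains $D$, so it omits $C$. It also omits the childless node $W$.

Any path from $S$ to $Y$ that is open given $D$ lies in $An(\{S,Y,D\})=\mathbf B$. It cannot pass through $F$, which has only one neighbour. It is therefore a single edge, or has the collider $D$ as its only inner node. Either would be a collider path in $\mathbf B$. Hence $\{D\}$ is valid in $\mathcal K$. ∎
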